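\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gord}{\mathcal{G}_{\mathrm{ord}}}
\newcommand{\mT}{\mathsf{T}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mB}{\mathsf{B}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Exact Price of Stability of Capacitated\\ Network Design Games with Generalized Cost Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a capacitated cost-sharing connection game, each of $n\ge 2$ agents connects a source to a sink in a network with edge capacities, and the users of an edge split its cost, possibly with an overhead. Hanaka, Hirose, and Ono introduced a general scheme for such overheads and left two gaps in the worst-case Price of Stability (PoS). Under sum-cost it lies between $n-1+1/n$ and $n$. Under max-cost, for asymmetric games, it lies between $\Omega(n\log n)$ and $n^2$, and they posed its determination as an open problem.
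We close both gaps: the suprema are exactly $n-1+1/n$ and $n^2-n+1$. For sharing without overhead, we sharpen the known max-cost bound $\Theta(n\log n)$ to exactly $nH_n$, where $H_n$ is the $n$th harmonic number. Both max-cost values are tight on undirected graphs, and on directed acyclic graphs even when all agents but one have the same source and sink.
More generally, for every class of sharing rules in the scheme, the worst-case PoS under sum-cost is an explicit number $\rho$. If some rule of the class gives a discount to two users, then the worst-case PoS of asymmetric games on directed graphs under max-cost is exactly $n\rho$. The main tool is a two-agent network in which selfish play moves any prescribed cost from one agent to the other with arbitrarily small loss.
\end{abstract}

\section{Introduction}

The capacitated cost-sharing connection game describes selfish agents who build a network together. Every agent chooses a path between her two terminals and pays a share of each edge on it. An edge admits only a limited number of users. Agents therefore affect each other in two opposite ways: a companion on an edge lowers the bill, while a full edge is closed to everybody else. The game is \emph{symmetric} if all agents have the same source and the same sink, and in an \emph{asymmetric} game the terminals are arbitrary.

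In the ordinary model, each of the $x$ users of an edge of cost $p_e$ pays $p_e/x$. Hanaka, Hirose, and Ono~\cite{HHO} allow sharing to cause an overhead. In their \emph{generalized scheme}, the share may be any non-increasing function $f_e(x)$ with $f_e(1)=p_e$ and $f_e(x)\ge p_e/x$, chosen separately for each edge.

We study the Price of Stability (PoS), which compares the best pure Nash equilibrium with a social optimum. The social cost is either the total payment (\emph{sum-cost}) or the largest payment of an agent (\emph{max-cost}). For symmetric games with $n$ agents, the worst-case PoS under max-cost is $n$~\cite{FR,ER,HHO}. Two gaps remain in~\cite{HHO}. Under sum-cost the bounds are $n-1+1/n$ and $n$. For asymmetric games under max-cost they are $\Omega(n\log n)$ and $n^2$, so that even the order of growth is left open. This paper gives the exact value in both cases.

\begin{table}[t]
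\centering
\caption{Worst-case PoS with $n\ge2$ agents. The last column gives exact suprema.}
\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Criterion & Sharing & Previous bounds & This paper\\
\midrule
sum-cost & generalized & LB $n-1+1/n$, UB $n$ \cite{HHO} & $n-1+1/n$ [Thm.~\ref{thm:sum}]\\
max-cost, asym. & generalized & LB $\Omega(n\log n)$ \cite{ER}, UB $n^2$ \cite{HHO} & $n^2-n+1$ [Thm.~\ref{thm:main}]\\
max-cost, asym. & ordinary & $\Theta(n\log n)$ \cite{ER} & $nH_n$ [Thm.~\ref{thm:main}]\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}

Our main result is that the worst-case PoS of asymmetric games under max-cost is exactly $n^2-n+1$ in the generalized scheme, and exactly $nH_n$ in the ordinary model, where $H_n=1+1/2+\dots+1/n$ (see Table~\ref{tab}). Both values are tight on undirected graphs. They are also tight on directed acyclic graphs (DAGs) where $n-1$ agents have the same source and sink. Thus a single agent with different terminals raises the worst case from $n$ to $n^2-n+1$.

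These values are instances of one formula. Write $f_e=p_eg_e$ and call $g_e$ the \emph{rule} of $e$. Suppose that all rules come from a class $\G$ and that all capacities are at most $c$, where $2\le c\le n$. Put
\begin{equation}\label{eq:rho}
R(g,k)=\frac{g(1)+\dots+g(k)}{k\,g(k)},\qquad
\rho(\G,c)=\sup_{g\in\G,\ 1\le k\le c}R(g,k).
\end{equation}
Under sum-cost, the worst-case PoS is $\rho(\G,c)$ (Theorem~\ref{thm:sum}). For the whole generalized scheme and $c=n$, this is $n-1+1/n$. Under max-cost, the worst-case PoS of asymmetric games on directed graphs is $n\rho(\G,c)$, provided that $\G$ contains a rule $h$ with $h(2)<1$ (Theorem~\ref{thm:max}).

The upper bounds and the sum-cost result only require a careful use of known arguments. The new ingredient is in the max-cost lower bound. To approach $n\rho$, we need a game whose optimum spreads the cost evenly, while in \emph{every} equilibrium one agent pays almost the entire potential of that optimum. We obtain it from a network that we call a \emph{ladder}. One agent enters the ladder at a prescribed price, and selfish play then shifts this price to a second agent in many small steps. Both the amount lost on the way and the cost that the ladder adds to the optimum can be made arbitrarily small.

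\subsection{Related work}

Anshelevich et al.~\cite{ADKTWR} study ordinary sharing and prove, using the potential of Rosenthal~\cite{Ros}, the tight bound $H_n$ on the PoS under sum-cost in directed graphs. Feldman and Ron~\cite{FR} analyze symmetric games with capacities under both criteria. Erlebach and Radoja~\cite{ER} prove that with ordinary sharing the PoS under max-cost is at most $n$ in symmetric games and can be $\Omega(n\log n)$ in asymmetric games, which matches the known upper bound up to a constant factor. Their paper and~\cite{HHO} are the closest to ours. In other directions, Feldman and Geri~\cite{FG} treat strong equilibria of capacitated games, and Klimm and Schmand~\cite{KS} treat the PoS of cost-sharing protocols for general resource costs.

We use several ideas from this literature. The upper bounds $\rho$ and $n\rho$ come from the potential method of~\cite{ADKTWR}, applied as in~\cite{HHO} but with a sharper estimate on each edge. Instances in which agents abandon a common edge one after another go back to~\cite{ADKTWR}, and Lemma~\ref{lem:sumlb} adapts their parallel-link versions in~\cite{FR,HHO}. The aim of concentrating the resulting cost on one agent by means of capacities is that of the lower bound in~\cite{ER}. Proposition~\ref{prop:rooted} is the augmenting-path argument of~\cite{ER,HHO} and is included only for comparison. To our knowledge, the ladder and the exact max-cost values for asymmetric games are new.

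\bigskip

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:sum} and~\ref{sec:max} treat sum-cost and max-cost for general classes of rules. Section~\ref{sec:two} reduces the number of source-sink pairs to two and states the main result.

\section{Model}\label{sec:model}

\subsection{Capacitated Cost-Sharing Connection Games}

A game $\Delta$ has agents $1,\dots,n$, where $n\ge2$, and a directed or undirected graph $G=(V,E)$, in which parallel edges are allowed. Edge $e$ has a cost $p_e\ge0$ and an integer capacity $c_e$. Agent $j$ has a source $o_j$ and a sink $t_j\ne o_j$, and her \emph{strategy} $s_j$ is a simple $o_j$-$t_j$ path. Games may be asymmetric unless we say otherwise.

For a profile $\s=(s_1,\dots,s_n)$, the \emph{load} $x_e(\s)$ is the number of paths containing $e$. On an undirected edge both directions count. The profile is \emph{feasible} if $x_e(\s)\le c_e$ for all $e$, and we assume that a feasible profile exists. We write $\s_{-j}$ for $\s$ with agent $j$ removed.

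\subsection{Sharing Rules and Social Cost}

A \emph{rule} is a non-increasing function $g\colon\{1,\dots,n\}\to(0,1]$ with $g(1)=1$ and $g(x)\ge 1/x$. Each edge has a rule $g_e$, and its cost-sharing function is $f_e=p_eg_e$. In a feasible profile $\s$, agent $j$ pays $p_j(\s)=\sum_{e\in s_j}f_e(x_e(\s))$. The two social costs are
\[
\cost_{sc}(\s)=\sum_j p_j(\s),\qquad \cost_{mc}(\s)=\max_j p_j(\s).
\]

Throughout, $\G$ is a nonempty class of rules and $c$ is an integer with $2\le c\le n$. A \emph{$(\G,c)$-game} is an $n$-agent game with all rules in $\G$ and all capacities at most $c$. Since no load exceeds $n$, the choice $c=n$ is no restriction. The class $\G^*$ of all rules is the generalized scheme $\mathcal F^*$ of~\cite{HHO}, and $\Gord=\{x\mapsto 1/x\}$ is the ordinary model. We say that $\G$ \emph{discounts pairs} if it contains a rule $h$ with $h(2)<1$. Both $\G^*$ and $\Gord$ do.

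\subsection{Nash Equilibria and the Potential}

A feasible profile is a \emph{Nash equilibrium} if no agent can lower her payment by a change of path that keeps the profile feasible. Rosenthal's potential~\cite{Ros} is
\[
\Phi(\s)=\sum_{e\in E}\sum_{x=1}^{x_e(\s)}f_e(x).
\]
It satisfies $\Phi(\s)=\Phi(\s_{-j})+p_j(\s)$ for every $j$, which gives the following standard fact.

\begin{proposition}\label{prop:pot}
A profile that minimizes $\Phi$ among the feasible profiles is a Nash equilibrium.
\end{proposition}

\subsection{Price of Stability}

We define $\PoS_{sc}(\Delta)$ as the least sum-cost of a Nash equilibrium divided by the least sum-cost of a feasible profile, and $\PoS_{mc}(\Delta)$ in the same way with max-cost. A game with optimum $0$ has an equilibrium of cost $0$, and we disregard such games. The \emph{worst-case} PoS of a family of games is the supremum over the family.

\subsection{Graph Classes}

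A \emph{parallel-link graph} consists of two vertices and a number of edges from the first to the second, either all directed or all undirected. A \emph{DAG} is a directed graph with no directed cycle. Because our games are asymmetric, a DAG may have several sources and sinks.

\section{Price of Stability under Sum-Cost Criterion}\label{sec:sum}

We begin by comparing the potential with the sum-cost. Recall $R$ and $\rho$ from~\eqref{eq:rho}.

\begin{lemma}\label{lem:sumub}
Every $(\G,c)$-game has a Nash equilibrium $\s$ such that $\cost_{sc}(\s)\le\rho(\G,c)\,\cost_{sc}(\s^*)$ for all feasible profiles $\s^*$.
\end{lemma}

\begin{proof}
An edge of load $k\in\{1,\dots,c\}$ contributes $p_e\,k\,g_e(k)$ to the sum-cost, and $R(g_e,k)$ times this amount to the potential. As $g_e$ is non-increasing, $1\le R(g_e,k)\le\rho(\G,c)$. Hence a feasible minimizer $\s$ of $\Phi$ satisfies
\[
\cost_{sc}(\s)\le\Phi(\s)\le\Phi(\s^*)\le\rho(\G,c)\,\cost_{sc}(\s^*),
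\]
and it is an equilibrium by Proposition~\ref{prop:pot}.
\end{proof}

\begin{lemma}\label{lem:rho}
We have $\rho(\Gord,c)=H_c$ and $\rho(\G^*,c)=c-1+1/c$. In both cases the supremum in~\eqref{eq:rho} is attained with $k=c$.
\end{lemma}

\begin{proof}
The ordinary rule has $R(g,k)=H_k$. For an arbitrary rule, $g\le1$ and $kg(k)\ge1$ give
\[
R(g,k)\le\frac{k-1}{k\,g(k)}+\frac1k\le k-1+\frac1k\le c-1+\frac1c \qquad (k\le c).
\]
Equality holds for $k=c$ and the rule that equals $1$ for $x<c$ and $1/c$ for $x\ge c$.
\end{proof}

\begin{lemma}\label{lem:sumlb}
For all $g\in\G$, $1\le k\le c$ and $0<\epsilon<1$, there is a symmetric $(\G,c)$-game on a parallel-link graph with $\PoS_{sc}\ge(1-\epsilon)R(g,k)$.
\end{lemma}

\begin{proof}
All links have rule $g$. One link $e^*$ has cost $1$ and capacity $k$. There are $n$ further links of capacity $1$, of which $k$ have the costs $(1-\epsilon)g(1),\dots,(1-\epsilon)g(k)$ and $n-k$ have cost $0$. Filling $e^*$ and the links of cost $0$ gives sum-cost $kg(k)$.

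Suppose that $x\ge1$ agents use $e^*$ in a feasible profile. Then at least $x$ of the other links are empty, and the cheapest empty one costs at most $(1-\epsilon)g(x)$. A user of $e^*$ gains by moving there. So in an equilibrium $e^*$ is empty and all other links are used, and the sum-cost is $(1-\epsilon)(g(1)+\dots+g(k))$.
\end{proof}

Lemmas~\ref{lem:sumub}--\ref{lem:sumlb} together give the first theorem.

\begin{theorem}\label{thm:sum}
The worst-case $\PoS_{sc}$ of $(\G,c)$-games is $\rho(\G,c)$, and it is the same for symmetric games on parallel-link graphs. In particular, it is $n-1+1/n$ for the generalized scheme with arbitrary capacities.
\end{theorem}

\section{Price of Stability under Max-Cost Criterion}\label{sec:max}

\subsection{Upper Bound}

\begin{lemma}\label{lem:maxub}
Every $(\G,c)$-game has $\PoS_{mc}\le n\rho(\G,c)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sumub} to a profile $\s^*$ of minimum max-cost. Then
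\[
\cost_{mc}(\s)\le\cost_{sc}(\s)\le\rho(\G,c)\,\cost_{sc}(\s^*)\le n\rho(\G,c)\,\cost_{mc}(\s^*).\qedhere
\]
\end{proof}

In the rest of this section we make these three inequalities almost tight at the same time.

\subsection{Moving Cost between Two Agents}

A ladder is a network for two agents, the \emph{sender} and the \emph{receiver}. Each of them has her own entrance and exit in it.

\begin{lemma}\label{lem:ladder}
Let $h$ be a rule with $h(2)<1$, and let $a,\eta>0$. There is a network $L$, with rule $h$ on all edges and capacities at most $2$, that has the following properties.
\begin{enumerate}
\item[(a)] When the sender is absent, the receiver has a path of cost at most $\eta$.
\item[(b)] Whichever path the receiver takes, the sender has a feasible path of cost less than $a$.
\item[(c)] In every Nash equilibrium of the two-agent game on $L$, the receiver pays at least $a-\eta$.
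\end{enumerate}
The network can be chosen to be undirected, and it can be chosen to be a DAG.
\end{lemma}

The idea is as follows (see Figure~\ref{fig}). The ladder has a cheap top lane with room for one agent, and a bottom lane with tolls. The sender starts on top and must end at the bottom, and the receiver must do the opposite. They get a discount if they change lanes on the same rung. The sender gains slightly by going down one rung later, since she saves a toll and loses only the discount. The receiver then gains slightly by following her, since she pays one more toll and recovers the discount. Each such round moves one toll from the sender to the receiver.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\small},
 vx/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\foreach \i in {0,1,2,3} {\node[vx] (v\i) at (3.2*\i,2.7) {$v_{\i}$};}
\foreach \i in {1,2,3} {
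  \node[vx] (u\i) at (3.2*\i-1.6,1.4) {$u_{\i}$};
  \node[vx] (w\i) at (3.2*\i-1.6,0) {$w_{\i}$};}
\foreach \i/\j in {0/1,1/2,2/3} {
  \draw (v\i) -- node[above] {$(\gamma,1)$} (v\j);
  \draw[double] (v\i) -- node[below left,inner sep=1pt] {$m_{\j}$} (u\j);
  \draw[double] (u\j) -- node[below right,inner sep=1pt] {$m_{\j}$} (v\j);
  \draw[very thick] (u\j) -- node[right] {$(1,2)$} (w\j);}
\draw[double] (w1) -- node[below] {$\delta+\gamma$} (w2);
\draw[double] (w2) -- node[below] {$\delta+\gamma$} (w3);
\end{tikzpicture}
\caption{The undirected ladder for $K=3$, before scaling. Single edges are labelled (cost, capacity), and double edges by their cost. The sender goes from $v_0$ to $w_3$ and the receiver from $w_1$ to $v_3$.}
\label{fig}
\end{figure}

\begin{proof}
We construct the network first and scale its costs at the end. Let $K\ge2$ be an integer, and put
\[
\delta=1-h(2)\in(0,1/2],\qquad \gamma=1/K,\qquad m_i=10-i\gamma\quad(1\le i\le K).
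\]
Thus $10>m_1>\dots>m_K=9$ and $\delta+\gamma\le1$. A \emph{double edge} is a pair of parallel edges of the same cost, each of capacity $1$. A path uses at most one of the two copies. So each agent can always use a double edge, and she pays its full cost.

\medskip\noindent\emph{The undirected ladder.}
There are $K$ \emph{blocks}. Block $i$ has the vertices $v_{i-1},v_i,u_i,w_i$ and the following edges:
\begin{itemize}
\item the \emph{fast edge} $v_{i-1}v_i$, of cost $\gamma$ and capacity $1$;
\item the \emph{ramps} $v_{i-1}u_i$ and $u_iv_i$, which are double edges of cost $m_i$;
\item the \emph{rung} $u_iw_i$, of cost $1$ and capacity $2$.
\end{itemize}
For $i<K$, the \emph{toll} $w_iw_{i+1}$ is a double edge of cost $\delta+\gamma$. The sender travels from $v_0$ to $w_K$, and the receiver from $w_1$ to $v_K$. In this version we write $w_i'=w_i$.

\medskip\noindent\emph{The directed ladder.}
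Block $i$ has the vertices $v_{i-1},w_i,u_i,u_i',w_i',v_i$. Its fast edge is $(v_{i-1},v_i)$, its ramps are $(v_{i-1},u_i)$ and $(u_i',v_i)$, and its rung is $(u_i,u_i')$. The tolls are $(w_i',w_{i+1})$ for $i<K$. All these have the same costs and capacities as above. Block $i$ also has a double edge $(v_{i-1},v_i)$ of cost $2m_i$, and double edges $(w_i,u_i)$, $(u_i',w_i')$ and $(w_i,w_i')$ of cost $0$. The vertices were listed in topological order, so the ladder is a DAG. The sender travels from $v_0$ to $w_K'$, and the receiver from $w_1$ to $v_K$.

\medskip\noindent\emph{Paths and moves.}
The path of either agent traverses the blocks in the order $1,\dots,K$. This is clear in the directed ladder. In the undirected ladder, a path can pass between the first $i$ blocks and the remaining blocks only at $v_i$ or along the toll $w_iw_{i+1}$. A simple path does so at most twice. The number of passages is odd, so it is one.

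A path therefore enters block $i$ either \emph{on top}, at $v_{i-1}$, or \emph{at the bottom}, at $w_i$. It leaves on top, at $v_i$, or at the bottom, at $w_i'$. Whenever it passes to the next block at the bottom, it pays a toll. We call the following routes through block $i$ \emph{moves}.
\begin{center}
\small
\begin{tabular}{clll}
\toprule
Move & Lanes & Edges of positive cost & Payment\\
\midrule
$\mT$ & top to top & the fast edge, or the detour & $\gamma$, or $2m_i$\\
$\mD$ & top to bottom & one ramp and the rung & $m_i+{}$rung share\\
$\mU$ & bottom to top & the rung and one ramp & $m_i+{}$rung share\\
$\mB$ & bottom to bottom & none & $0$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{detour} consists of the two ramps in the undirected ladder, and of the double edge of cost $2m_i$ in the directed one. The rung share is $1-\delta$ if both agents use the rung, and $1$ otherwise. Any sequence of moves with matching lanes gives a simple path. The only edges that the other agent can make unavailable are the fast edges.

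Each version has just two further routes through a block. In the undirected ladder they are $v_{i-1}v_iu_iw_i$ and $w_iu_iv_{i-1}v_i$, which cost $\gamma$ more than $\mD$ and $\mU$. In the directed ladder they lead from top to top and from bottom to bottom through the rung, and they cost a rung share more than the detour and $\mB$. In each case the cheaper route is always available and visits no additional vertex. Hence in an equilibrium both paths consist of moves and tolls only.

\medskip\noindent\emph{Two particular paths.}
If the receiver is alone, she can make $\mU$ in block $1$ and then use fast edges. She pays
\begin{equation}\label{eq:a}
m_1+1+(K-1)\gamma<12 .
\end{equation}
The sender can always make $\mD$ in block $1$ and $\mB$ in all later blocks. She pays at most
\begin{equation}\label{eq:b}
m_1+1+(K-1)(\delta+\gamma)<K\delta+12 .
\end{equation}

Now fix a Nash equilibrium of the two-agent game. We determine it in four steps.

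\medskip\noindent\emph{Step 1: in no block do both agents make $\mT$.}
Otherwise let $i,\dots,j$ be a maximal run of such blocks, and let $d=j-i+1\ge1$. The receiver starts at the bottom and the sender ends at the bottom, so $i\ge2$ and $j\le K-1$. Consider the window formed by the blocks $i-1,\dots,j+1$ and the $d+1$ tolls between them.

In block $i-1$ each agent makes $\mT$ or $\mU$, and by maximality at least one makes $\mU$. In block $j+1$ each agent makes $\mT$ or $\mD$, and at least one makes $\mD$. In each of the $d$ blocks of the run, at least one agent takes the detour. So the two agents together pay at least $18d+18$ in the window.

Each agent could instead stay at the bottom inside the window. That is, in block $i-1$ she replaces $\mU$ by $\mB$, or $\mT$ by $\mD$. In blocks $i,\dots,j$ she makes $\mB$. In block $j+1$ she replaces $\mD$ by $\mB$, or $\mT$ by $\mU$. This uses no fast edge of the window, so it is a feasible unilateral deviation. In the window it costs at most $d+1$ for the tolls, plus at most $11$ for each of the blocks $i-1$ and $j+1$ in which she originally made $\mT$. The two agents have at most two such moves $\mT$ in total. The window costs of their two deviations therefore add up to at most
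\[
2(d+1)+22<18d+18 .
\]
So one of the deviations is profitable, a contradiction.

\medskip
Let $\ell$ be the first block in which the sender makes $\mD$. She makes $\mT$ in all earlier blocks.

\medskip\noindent\emph{Step 2: the receiver does not make $\mT$ in block $\ell$.}
Suppose she does. Then $\ell\ge2$, and she leaves block $\ell-1$ on top. The sender makes $\mT$ in block $\ell-1$, so by Step~1 the receiver makes $\mU$ there, and she is alone on that rung. For the two blocks she pays at least $m_{\ell-1}+1+\gamma$. If she replaces $(\mU,\mT)$ by $(\mB,\mU)$, she shares the rung of block $\ell$ with the sender and pays
\[
(\delta+\gamma)+m_\ell+(1-\delta)=m_\ell+1+\gamma<m_{\ell-1}+1+\gamma ,
\]
a contradiction.

\medskip\noindent\emph{Step 3: $\ell=K$.}
Suppose that $\ell<K$. By Step~2, the fast edge of block $\ell$ is available to the sender. Her moves in blocks $\ell$ and $\ell+1$ are $(\mD,\mB)$ or $(\mD,\mU)$. In the first case she pays, for these blocks and the toll between them, at least
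\[
m_\ell+(1-\delta)+(\delta+\gamma)=m_\ell+1+\gamma ,
\]
whereas $(\mT,\mD)$ would cost at most $\gamma+m_{\ell+1}+1$. In the second case she pays more than $m_\ell+\gamma+m_{\ell+1}$, whereas the fast edge of block $\ell$ followed by the detour of block $\ell+1$ would cost $\gamma+2m_{\ell+1}$. Since $m_{\ell+1}<m_\ell$, she gains in both cases, a contradiction.

\medskip\noindent\emph{Step 4: the receiver pays every toll.}
By Step~3 the sender makes $\mT$ in blocks $1,\dots,K-1$. By Steps~1 and~2 the receiver then makes $\mT$ in no block. If she made $\mU$ in a block $i<K$, she would have to make $\mD$ in block $i+1$. These two moves cost at least $18$, while $(\mB,\mB)$ costs one toll, which is at most $1$. Hence she stays at the bottom until block $K$, and she pays at least
\begin{equation}\label{eq:c}
(K-1)(\delta+\gamma)+m_K>K\delta .
\end{equation}

\medskip\noindent\emph{Scaling.}
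Multiply all costs by $\lambda=a/(K\delta+12)$, which does not change the equilibria. As $\delta>0$, we can take $K$ so large that $12\lambda\le\eta$. Then \eqref{eq:a} gives (a), and \eqref{eq:b} gives (b). Finally \eqref{eq:c} gives (c), because $\lambda K\delta=a-12\lambda$.
\end{proof}

\subsection{Lower Bound}

Call a game \emph{rigid} if all edge costs are positive and every agent $j$ has exactly one path $q_j$. Its only profile $\q=(q_1,\dots,q_n)$ is feasible by our standing assumption. We attach ladders to a rigid game so that agent $n$ ends up paying almost $\Phi(\q)$.

\begin{lemma}\label{lem:collect}
Let $\G$ discount pairs, let $\Delta$ be a rigid $(\G,c)$-game, and let $\eta>0$. There is a $(\G,c)$-game $\Delta'$ with
\[
\PoS_{mc}(\Delta')\ge\frac{\Phi(\q)-n\eta}{\cost_{mc}(\q)+n\eta}.
\]
If the graph $G$ of $\Delta$ is directed, undirected, or a DAG, then so is the graph of $\Delta'$.
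\end{lemma}

\begin{proof}
Let $a_j>0$ be the payment of agent $j$ in $\Delta$ after agents $1,\dots,j-1$ have been removed:
\[
a_j=\sum_{e\in q_j}f_e\bigl(|\{i\ge j : e\in q_i\}|\bigr).
\]
As $j$ runs through the users of an edge $e$, the argument of $f_e$ takes each of the values $x_e(\q),\dots,1$ once. Hence
\begin{equation}\label{eq:sum}
a_1+\dots+a_n=\Phi(\q).
\end{equation}

\noindent\emph{Construction.}
Choose $h\in\G$ with $h(2)<1$. For each $j<n$, add to $G$ a disjoint ladder $L_j$ from Lemma~\ref{lem:ladder} with parameters $a_j$ and $\eta$. We use the directed ladder if $G$ is directed and the undirected one otherwise.

Agent $j<n$ receives a new source $o_j'$, a new sink $t_j'$, and four \emph{access edges}. Two of them lead from $o_j'$ to $o_j$ and to the sender's entrance of $L_j$. The other two lead to $t_j'$ from $t_j$ and from the sender's exit of $L_j$.

The new source of agent $n$ is the receiver's entrance of $L_1$, and her sink is still $t_n$. For $j<n-1$, a \emph{bridge} leads from the receiver's exit of $L_j$ to the receiver's entrance of $L_{j+1}$. A last bridge leads from the receiver's exit of $L_{n-1}$ to $o_n$.

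Access edges and bridges have cost $0$, capacity $1$ and rule $h$, and they are undirected if $G$ is. If $G$ is a DAG, then so is the new graph: list the vertices $o_j'$ first, then $L_1,\dots,L_{n-1}$, then $G$, and then the vertices $t_j'$.

\medskip\noindent\emph{Feasible profiles.}
Consider any feasible profile of $\Delta'$. Each of $o_j'$ and $t_j'$ is incident with exactly two edges, both of capacity $1$, and agent $j$ uses one of them. No other agent can pass through these vertices, so no other agent uses an access edge of $j$. Once the access edges are deleted, every bridge separates the source of agent $n$ from her sink. Thus agent $n$ uses all bridges, and nobody else uses any. It follows that:
\begin{itemize}
\item agent $n$ crosses $L_1,\dots,L_{n-1}$ as the receiver and then follows $q_n$;
\item agent $j<n$, between her first and last edge, either follows $q_j$ or crosses $L_j$ as the sender.
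\end{itemize}
Conversely, every profile of this form that respects the capacities inside the ladders is feasible, because $\q$ is feasible.

\medskip\noindent\emph{The optimum.}
Let every agent $j<n$ follow $q_j$, and let agent $n$ use the path from Lemma~\ref{lem:ladder}(a) in each ladder. This profile has max-cost at most $\cost_{mc}(\q)+n\eta$.

\medskip\noindent\emph{The equilibria.}
Let $\s$ be a Nash equilibrium of $\Delta'$. Suppose that some agent $j<n$ follows $q_j$, and take the smallest such $j$. Only agents $i\ge j$ use edges of $G$, and the functions $f_e$ are non-increasing, so $p_j(\s)\ge a_j$. By Lemma~\ref{lem:ladder}(b), agent $j$ would pay less than $a_j$ in $L_j$, a contradiction.

So every agent $j<n$ is in her ladder, and agent $n$ pays $a_n$ in $G$. Inside $L_j$, the paths of agents $j$ and $n$ form an equilibrium of the two-agent game, since an improvement there would be an improvement in $\Delta'$. By Lemma~\ref{lem:ladder}(c) and~\eqref{eq:sum},
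\[
p_n(\s)\ge a_n+\sum_{j<n}(a_j-\eta)\ge\Phi(\q)-n\eta .\qedhere
\]
\end{proof}

It remains to choose a rigid game in which the edges have the worst load and all agents pay the same.

\begin{theorem}\label{thm:max}
Let $2\le c\le n$, and let $\G$ be a class of rules that discounts pairs.
\begin{enumerate}
\item[(i)] On directed graphs, the worst-case $\PoS_{mc}$ of $(\G,c)$-games is exactly $n\rho(\G,c)$.
\item[(ii)] On DAGs, and also on undirected graphs, it lies between $n\rho(\G,c)/2$ and $n\rho(\G,c)$. It equals $n\rho(\G,c)$ if $\rho(\G,c)=R(g,k)$ for some $g\in\G$ and some divisor $k\le c$ of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{lem:maxub}. For the lower bounds, fix $g\in\G$ and $1\le k\le c$. By Lemma~\ref{lem:collect} with $\eta\to0$, the worst case on each of the three graph classes is at least $\Phi(\q)/\cost_{mc}(\q)$ for every rigid game in that class. All edges below have rule $g$.

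For (ii), let $b=\lfloor n/k\rfloor$. Take $b$ disjoint edges of cost $1$ and capacity $k$, and let the ends of each be the terminals of $k$ agents. Each remaining agent gets her own disjoint edge of cost $g(k)$ and capacity $1$. This game is rigid, and it may be regarded as undirected or as a DAG. Every agent pays $g(k)$, so
\[
\frac{\Phi(\q)}{\cost_{mc}(\q)}\ge\frac{b\,(g(1)+\dots+g(k))}{g(k)}=bk\,R(g,k).
\]
We always have $bk\ge n/2$, and $bk=n$ if $k$ divides $n$. This proves (ii).

For (i), we need the lower bound $nR(g,k)$ for every $k\le c$. The case $k=n$ has just been treated. If $k<n$, take a directed cycle on the vertex set $\mathbb Z/n\mathbb Z$, with edges $(i,i+1)$ of cost $1$ and capacity $k$. Agent $j$ travels from $j$ to $j+k$. Her path is unique and has $k$ edges, and every edge has load $k$. Hence $\cost_{mc}(\q)=kg(k)$ and $\Phi(\q)=n(g(1)+\dots+g(k))$, and the ratio is $nR(g,k)$. Taking the supremum over $g$ and $k$ proves (i).
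\end{proof}

By Lemma~\ref{lem:rho}, the value on directed graphs with capacities at most $c$ is $n(c-1+1/c)$ for the generalized scheme and $nH_c$ for ordinary sharing. As another example, let every additional user of an edge cause an overhead of $\theta p_e$, where $0\le\theta<1$, and let the total be split equally. The rule is then $g(x)=\theta+(1-\theta)/x$, and the value on directed graphs is
\[
n\left(1+\max_{1\le k\le c}\frac{(1-\theta)(H_k-1)}{1-\theta+\theta k}\right).
\]

Some assumption on $\G$ is needed in Theorem~\ref{thm:max}. If the only rule is $g\equiv1$, then $n\rho=n$. In that case, however, a deviation does not change the payments of the other agents. Improving deviations from an optimum then end in an optimal equilibrium, so $\PoS_{mc}=1$.

\section{Games with Two Source-Sink Pairs}\label{sec:two}

In Lemma~\ref{lem:collect} every agent has her own terminals. We now ask how much asymmetry is needed. The bound $n$ for symmetric games survives as long as one terminal is common to all agents, by the argument of~\cite{ER,HHO}.

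\begin{proposition}\label{prop:rooted}
If all agents of a $(\G^*,n)$-game on a directed graph have the same source, or all have the same sink, then $\PoS_{mc}\le n$.
\end{proposition}

\begin{proof}
Reversing all edges if necessary, we assume a common source $o$. Let $\s$ be a feasible minimizer of $\Phi$, let $\s^*$ be optimal for max-cost, and fix an agent $j$. The integer vector $z=x(\s^*)-x(\s_{-j})$ has net outflow $1$ at $o$, $-1$ at $t_j$, and $0$ elsewhere. So there is a simple $o$-$t_j$ path that uses only edges with $z_e>0$ forwards and edges with $z_e<0$ backwards.

Augment the flow $x(\s_{-j})$ by one unit along this path. The new value on each edge lies between $x_e(\s_{-j})$ and $x_e(\s^*)$, and the new flow sends one unit from $o$ to the sink of each agent. Decomposing it into paths and discarding cycles gives a feasible profile $\s'$. Its loads exceed those of $\s_{-j}$ by at most one, and only on edges used in $\s^*$. Therefore
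\[
p_j(\s)=\Phi(\s)-\Phi(\s_{-j})\le\Phi(\s')-\Phi(\s_{-j})\le\sum_{e:\,x_e(\s^*)>0}p_e\le\cost_{sc}(\s^*).
\]
The right-hand side is at most $n\,\cost_{mc}(\s^*)$, and $\s$ is an equilibrium.
\end{proof}

One agent who differs from the others in both terminals changes the picture.

\begin{lemma}\label{lem:two}
Let $\G$ discount pairs, let $g\in\G$, and let $\epsilon>0$. There is a $(\G,n)$-game on a DAG in which agents $1,\dots,n-1$ have the same source and the same sink, and $\PoS_{mc}\ge nR(g,n)-\epsilon$.
\end{lemma}

\begin{proof}
Start from the rigid game in which all $n$ agents use one directed edge $e^*$ of cost $1$, capacity $n$ and rule $g$. Apply the construction of Lemma~\ref{lem:collect}, where now $a_j=g(n-j+1)$. Then identify $o_1',\dots,o_{n-1}'$ into one vertex $o'$, and $t_1',\dots,t_{n-1}'$ into one vertex $t'$, keeping parallel edges. No edge enters $o'$ and no edge leaves $t'$, so the graph is still a DAG.

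For the same reason, agent $n$ uses no access edge, and so she occupies all bridges. In a feasible profile, every other agent therefore either uses $e^*$ or crosses exactly one ladder as its sender. A ladder has at most one sender, because access edges have capacity $1$. As before, the optimal max-cost is at most $g(n)+n\eta$.

Suppose that exactly $k\ge1$ of the first $n-1$ agents use $e^*$. Each of them pays $g(k+1)$. Exactly $k$ of the $n-1$ ladders have no sender, so one of these has an index $j\le n-k$. Its access edges are free, and $a_j=g(n-j+1)\le g(k+1)$. By Lemma~\ref{lem:ladder}(b), any of the $k$ agents gains by moving to $L_j$.

Thus in an equilibrium agent $n$ is alone on $e^*$ and every ladder has a sender. By Lemma~\ref{lem:ladder}(c),
\[
\PoS_{mc}\ge\frac{g(1)+\dots+g(n)-n\eta}{g(n)+n\eta},
\]
which tends to $nR(g,n)$ as $\eta\to0$.
\end{proof}

By Lemma~\ref{lem:rho}, both $\rho(\G^*,n)=n-1+1/n$ and $\rho(\Gord,n)=H_n$ are attained at $k=n$. Lemma~\ref{lem:maxub}, Theorem~\ref{thm:max}(ii) and Lemma~\ref{lem:two} now give our main result.

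\begin{theorem}\label{thm:main}
For every $n\ge2$, the worst-case $\PoS_{mc}$ of capacitated asymmetric cost-sharing connection games with $n$ agents is exactly $n^2-n+1$ under the generalized scheme, and exactly $nH_n$ under ordinary sharing. Both values stay the same on undirected graphs. They also stay the same on DAGs in which $n-1$ of the agents have a common source and a common sink.
\end{theorem}

\section{Conclusion}

We determined the two worst-case values of the PoS left open in~\cite{HHO}: they are $n-1+1/n$ under sum-cost and $n^2-n+1$ for asymmetric games under max-cost. The second value is $n$ times the first because capacities can force one agent to pay nearly the whole potential of the optimum. On directed graphs, the same relation holds for every class of rules that discounts pairs and every capacity bound $c\ge2$.

Two finer questions remain. The first concerns classes in which discounts begin only with three or more users, where the ladder does not apply. The second is the exact max-cost value on DAGs and on undirected graphs when the worst load does not divide $n$, which Theorem~\ref{thm:max} gives only up to a factor of two.

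\end{document}
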